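\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\giv}{\!\mid\!}

\title{A short proof of the square root rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ uncorrelated, unbiased estimates of one quantity have
variances proportional to $k^{-y}$, for $k=1,\dots,K$, where $y\in[0,1]$
is unknown. Owen and Zhou showed that weights proportional to $k^{1/2}$
come within a factor of $9/8$ of the best linear unbiased combination,
and that for $K\ge2$ every other exponent has a strictly larger worst case.
We derive both statements from the convexity of exponential functions
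and one telescoping sum. The proof needs no integral estimates,
derivative calculations, limits or numerical checks.
The bound $9/8$ extends to all nonincreasing variances $v_k$
for which $kv_k$ is nondecreasing.
\end{abstract}

\section{Introduction}

The square root rule pools the stages of an adaptive importance sampler
by giving stage $k$ a weight proportional to $k^{1/2}$.
It was proposed by \cite{mixbeta}, and Theorem~1 of \cite{owen:zhou:2019}
shows that it is nearly efficient and uniquely minimax among power law weights.
This paper gives a short and self-contained proof of that whole theorem.

The only earlier proof that we know of is the one in \cite{owen:zhou:2019}.
It first locates the least favorable variance rate by convexity.
It then shows that the worst case inefficiency increases with the
number $K$ of stages. That step is the delicate one. It uses a midpoint
integral bound and an auxiliary monotone function for $K>7$, and
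numerical evaluation for $K\le7$. Letting $K\to\infty$ produces
the constant $9/8$. Minimaxity takes a separate argument, which finds the sign
of a double sum arising from a derivative.

Two observations replace those steps:
\begin{compactenum}[\quad\bf1)]
\item one convexity bound, used on three intervals, gives
both the least favorable rate and the minimax property, and
\item the inequality $\sqrt{i(i+1)}<i+1/2$ gives
the bound $9/8$ directly for each $K$.
\end{compactenum}

The tools are classical, and our contribution is to reduce the theorem to them.
The convexity bound is the log-convexity of power sums, also called
Lyapunov's inequality \citep{hard:litt:poly:1952}. The products that we compare
with it are instances of Karamata's inequality. The comparison with two factors
is a case of an inequality of \cite{call:1965}, and
\citet[Section 6]{java:2026} uses the same kind of three factor comparison
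in work on a cyclic inequality.
Our bound on a sum of square roots is, apart from strictness, the case $p=1/2$ of
$\sum_{i=1}^Ki^p\ge K(K+1)^p/(p+1)$ for $0\le p\le1$.
That result is due to \cite{levi:stec:1960}; see \citet[Lemma 1.1]{gao:2007}.
We prove everything that we use, so none of these results is assumed.

Section~\ref{sec:linear} defines the inefficiency of a weighting, and
Section~\ref{sec:squa} has the theorem and its complete proof.
Sections~\ref{sec:robust} and~\ref{sec:gene} record brief extensions to
other variance patterns and other ranges of rates.
Section~\ref{sec:conc} closes with a remaining question.

\section{Linear combinations}\label{sec:linear}

Let $\hat\mu_1,\dots,\hat\mu_K$ be uncorrelated, with common mean $\mu$
and $\var(\hat\mu_k)=\tau^2k^{-y}$, where $0<\tau<\infty$. For real $t$, write
$$
S(t)=\sum_{i=1}^Ki^t,
$$
so that $S(0)=K$ and $S(1)=K(K+1)/2$.
The unbiased estimate $\hat\mu(x)=\sum_{k=1}^Kk^x\hat\mu_k/S(x)$
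has variance $\tau^2S(2x-y)/S(x)^2$.
Taking $x=y$ gives the optimal, inverse variance weights,
with variance $\tau^2/S(y)$. The price of using $x$ in place of $y$
is therefore the factor
\begin{align}\label{eq:ineff}
\rho_K(x\giv y)=\frac{S(2x-y)S(y)}{S(x)^2}.
\end{align}

\section{Square root rule}\label{sec:squa}

\begin{theorem}[\citealp{owen:zhou:2019}]\label{thm:main}
The inefficiency~\eqref{eq:ineff} satisfies
\begin{align}\label{eq:bound}
\sup_{1\le K<\infty}\,\sup_{0\le y\le1}\rho_K(1/2\giv y)\le\frac98.
\end{align}
Moreover, for every integer $K\ge2$ and every real $x\ne1/2$,
\begin{align}\label{eq:minimax}
\sup_{0\le y\le1}\rho_K(x\giv y)>\sup_{0\le y\le1}\rho_K(1/2\giv y).
\end{align}
\end{theorem}

The competing exponent $x$ in~\eqref{eq:minimax} need not lie in $[0,1]$.
We use two lemmas. The first says that $S$ lies below the exponential
curve joining any two points of its graph.

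\begin{lemma}\label{lem:chord}
Let $K\ge2$ and $a<b$. There are $c,r>0$ such that
$S(t)=cr^t$ for $t\in\{a,b\}$ and $S(t)<cr^t$ for $a<t<b$.
\end{lemma}
\begin{proof}
With $r=(S(b)/S(a))^{1/(b-a)}$, the function
$r^{-t}S(t)=\sum_{i=1}^K(i/r)^t$ takes the same value $c$ at $a$ and at $b$.
Each term is convex in $t$, and strictly so unless $i=r$.
Since $K\ge2$, the sum is strictly convex, and so it is below $c$ on $(a,b)$.
\end{proof}

\begin{lemma}\label{lem:roots}
For every $K\ge1$, we have $K\sqrt{K+1}<\frac32S(1/2)$.
\end{lemma}
\begin{proof}
Because $\sqrt{i(i+1)}<i+1/2$,
\begin{align}\label{eq:tele}
i\sqrt{i+1}-(i-1)\sqrt{i}
=\sqrt{i}\,\bigl(\sqrt{i(i+1)}-i+1\bigr)<\frac32\sqrt{i}.
\end{align}
Sum over $i=1,\dots,K$. The left side telescopes to $K\sqrt{K+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\rho_1\equiv1$, we may take $K\ge2$.
For $0\le y\le1$, Lemma~\ref{lem:chord} on the interval $[0,1]$ gives
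$$
S(1-y)S(y)\le c^2r=S(0)S(1),
$$
with equality at $y=0$. Hence, by Lemma~\ref{lem:roots},
\begin{align}\label{eq:worst}
R_K\equiv\sup_{0\le y\le1}\rho_K(1/2\giv y)
=\frac{S(0)S(1)}{S(1/2)^2}
=\frac12\biggl(\frac{K\sqrt{K+1}}{S(1/2)}\biggr)^2<\frac98,
\end{align}
which proves~\eqref{eq:bound}.

If $x>1/2$, then $1$ and $x$ are interior to $[1/2,2x]$.
Lemma~\ref{lem:chord}, with the $c$ and $r$ for that interval, gives
$$
S(1)S(x)^2<c^3r^{2x+1}=S(2x)S(1/2)^2,
$$
and so $R_K<S(0)S(2x)/S(x)^2=\rho_K(x\giv0)$.

If $x<1/2$, then $0$ and $x$ are interior to $[2x-1,1/2]$.
On that interval, Lemma~\ref{lem:chord} gives
$$
S(0)S(x)^2<c^3r^{2x}=S(2x-1)S(1/2)^2,
$$
and so $R_K<S(2x-1)S(1)/S(x)^2=\rho_K(x\giv1)$.
This proves~\eqref{eq:minimax}.
\end{proof}

The proof does not need to know how $R_K$ varies with $K$, but that too can be read
from~\eqref{eq:tele}. The ratio $K\sqrt{K+1}/S(1/2)$ is the average,
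with weights $\sqrt{i}$, of the first $K$ of the numbers
$$
\sqrt{i(i+1)}-i+1=1+\frac1{1+\sqrt{1+1/i}}.
$$
These numbers increase strictly to $3/2$ and the total weight diverges,
so the averages also increase strictly to $3/2$.
Thus $R_K$ increases strictly to $9/8$. This recovers
Lemma~2 of \cite{owen:zhou:2019} and shows that~\eqref{eq:bound}
is an equality.

\section{Robustness}\label{sec:robust}

For arbitrary variances $v_k=\var(\hat\mu_k)\in(0,\infty)$,
the square root rule has variance $\sum_kkv_k/S(1/2)^2$, while
the optimal weights attain $1/\sum_kv_k^{-1}$.
Let $\rho$ be the ratio of the first quantity to the second.
Chebyshev's sum inequality bounds $\rho$ without assuming a power law.

\begin{proposition}\label{prop:robust}
If $v_k$ is nonincreasing and $kv_k$ is nondecreasing over $1\le k\le K$,
then $\rho<9/8$.
\end{proposition}
\begin{proof}
Both $kv_k$ and $v_k^{-1}$ are nondecreasing, and their product is $k$. Therefore
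$$
S(0)S(1)-\sum_{k=1}^Kkv_k\sum_{k=1}^Kv_k^{-1}
=\sum_{1\le j<k\le K}(kv_k-jv_j)(v_k^{-1}-v_j^{-1})\ge0.
$$
It follows that $\rho\le S(0)S(1)/S(1/2)^2$, which is below $9/8$
by Lemma~\ref{lem:roots}.
\end{proof}

For example, $v_k=1/\min(k,m)$ describes a sampler that improves until
stage $m$ and then stalls. \citet[Section 6]{owen:zhou:2019} examined
a finite range of these patterns numerically.
Proposition~\ref{prop:robust} covers every $m$ and $K$.

\section{Generalization}\label{sec:gene}

The minimax argument works for any range $L\le y\le U$ of rates.
Let $L<U$ be real, let $K\ge2$, and put $M=(L+U)/2$.
Lemma~\ref{lem:chord} on $[L,U]$ shows that
$$
\sup_{L\le y\le U}\rho_K(M\giv y)=\frac{S(L)S(U)}{S(M)^2},
$$
in agreement with \citet[Section 7]{owen:zhou:2019}.
If $x>M$, then $U$ and $x$ are interior to $[M,2x-L]$. The lemma gives
$S(U)S(x)^2<S(2x-L)S(M)^2$, and so $\rho_K(x\giv L)$ exceeds the displayed value.
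If $x<M$, then $L$ and $x$ are interior to $[2x-U,M]$. The lemma gives
$S(L)S(x)^2<S(2x-U)S(M)^2$, and so $\rho_K(x\giv U)$ exceeds it.
The midpoint $M$ is therefore the unique minimax exponent.

The proof of Lemma~\ref{lem:chord} applies equally to $\sum_{i=1}^Ke^{it}$.
Hence $x=M$ is also uniquely minimax among weights proportional to $e^{xk}$
when the variances are proportional to $e^{-yk}$ with $L\le y\le U$.

\section{Conclusions}\label{sec:conc}

The exponent $1/2$ in the square root rule comes from convexity alone:
it is the midpoint of the range of rates.
The constant $9/8=(3/2)^2/2$ comes from comparing the geometric and
arithmetic means of consecutive integers.
For a general range with $0\le L<U$, \cite{owen:zhou:2019} found that the
midpoint rule has limiting worst case inefficiency $(M+1)^2/((L+1)(U+1))$.
Their computations suggest that this limit is an upper bound for every $K$.
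That question goes beyond Theorem~\ref{thm:main}, and we have not addressed it here.

\begin{thebibliography}{}

\bibitem[Callebaut, 1965]{call:1965}
Callebaut, D.~K. (1965).
\newblock Generalization of the {Cauchy--Schwarz} inequality.
\newblock {\em Journal of Mathematical Analysis and Applications}, 12:491--494.

\bibitem[Gao, 2007]{gao:2007}
Gao, P. (2007).
\newblock Sums of powers and majorization.
\newblock Technical report, arXiv:math/0701855.

\bibitem[Hardy et~al., 1952]{hard:litt:poly:1952}
Hardy, G.~H., Littlewood, J.~E., and P\'olya, G. (1952).
\newblock {\em Inequalities}.
\newblock Cambridge University Press, Cambridge, second edition.

\bibitem[Javaheri, 2026]{java:2026}
Javaheri, M. (2026).
\newblock A new arrangement inequality (revised and extended version).
\newblock Technical report, arXiv:2610.33653.

\bibitem[Levin and Ste\v{c}kin, 1960]{levi:stec:1960}
Levin, V.~I. and Ste\v{c}kin, S.~B. (1960).
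\newblock Inequalities.
\newblock {\em American Mathematical Society Translations, Series 2}, 14:1--29.

\bibitem[Owen and Zhou, 1999]{mixbeta}
Owen, A.~B. and Zhou, Y. (1999).
\newblock Adaptive importance sampling by mixtures of products of beta
  distributions.
\newblock Technical report, Stanford University.

\bibitem[Owen and Zhou, 2019]{owen:zhou:2019}
Owen, A.~B. and Zhou, Y. (2019).
\newblock The square root rule for adaptive importance sampling.
\newblock Technical report, arXiv:1901.02976.

\end{thebibliography}
\end{document}
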